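# Renewable expectile regression under covariate drift: the exact range of consistent levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The renewable expectile regression estimator (ReER) of Cao, Wang and Hu summarizes the past of a data stream by one vector and one matrix of frozen asymmetric weights. We ask whether it remains consistent when the linear model is correct and only the covariates drift. The errors are i.i.d., with finite variance and a positive, bounded, continuous density. The covariates are bounded deterministic vectors in $\mathbb R^p$ whose normalized Gram matrices are uniformly positive definite. When each batch is asymptotically negligible relative to the cumulative sample, ReER at level $\tau$ is consistent for all such errors and designs if and only if
$$\frac{p-1}{3p-1}\le\tau\le\frac{2p}{3p-1}.$$
This range is $[1/5,4/5]$ for $p=2$ and shrinks to $[1/3,2/3]$ as $p$ grows. It follows from a necessary and sufficient condition for each individual error law. When that condition holds, ReER is almost surely within $O(N^{-1+\eta})$ of the full-data estimator for every $\eta>0$. When it fails, a design fixed in advance keeps ReER away from the truth with positive probability. For unrestricted batch sizes, the exactly solved update has the same threshold. In contrast, the one-step update of the published algorithm can then fail for every $p\ge2$ and every $\tau\ne1/2$.

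**Keywords:** Streaming data; Expectile regression; Renewable estimation; Covariate drift

## 1. Introduction

A data stream often has to be analyzed without keeping its raw observations. Online updating methods replace them by summary statistics (Schifano et al., 2016). The renewable estimator of Luo and Song (2020) keeps the current estimate and a sum of Hessian matrices, each evaluated at the estimate available when its batch was processed.

Cao, Wang and Hu (2026) applied this construction to the expectile regression (ER) of Newey and Powell (1987). In their estimator, ReER, an observation enters the stored matrix with weight $\tau$ or $1-\tau$, according to the sign of its residual. The weight is never revised. Their theory gives oracle efficiency at every level $\tau$, for identically distributed covariates and a first batch whose size tends to infinity. Cao and Wang (2026) add safeguards against batches with a different regression coefficient. Lee, Zummo and Wu (2026) study online estimation of a scalar expectile under dependence.

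Covariates in a stream need not have a fixed distribution. In the air-quality application of Cao, Wang and Hu, for example, successive batches come from different monitoring stations. If the regression model is correct and the design stays bounded and well conditioned, such drift does not harm the full-data estimator. Nor does it harm ReER at $\tau=1/2$, where it is least squares. How far can $\tau$ move from $1/2$ before the frozen weights matter?

The closest tools come from recursive identification. Lai and Wei (1982) analyzed least squares for general designs through a quadratic Lyapunov function and the determinant of the Gram matrix. Ljung (1977a) introduced the method of limiting differential equations. A critical gain of one half is familiar from the Robbins–Monro rate (Chung, 1954), from positive-real conditions (Ljung, 1977b), and from gain margins of filters (Safonov and Athans, 1978). For nonlinear observations, Zhang and Guo (2022) prove consistency under very weak excitation, using a preliminary recursion with conservative gains. These results do not determine when the unmodified ReER recursion succeeds.

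In this study we answer that question under the error and design conditions stated in the abstract. There are three contributions.

First, for asymptotically negligible batches, we give an exact criterion. A scalar $g_*$, computed from $\tau$ and the error law, decides the matter: ReER is consistent on every admissible design in $\mathbb R^p$ if and only if $g_*\ge(p-1)/(2p)$. The boundary case is included, and the first batch may have any fixed size that gives it full rank.

Second, the designs that cause failure are deterministic and do not react to the data. An intercept can be included at the cost of one more coefficient. With the worst design, every error shape in our class, including the normal, leads to failure at sufficiently extreme levels when $p\ge2$.

Finally, we separate the two updates that Cao, Wang and Hu treat as equivalent. The exact update obeys the same criterion for arbitrary batch sizes. With geometrically growing batches and $p\ge2$, its one-step approximation can fail at every level other than $1/2$.

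Section 2 defines the estimators and the quantity $g_*$. Section 3 states the large sample results, Section 4 gives examples, and Section 5 concludes. Proofs are in the Appendix.

## 2. Methodology

### 2.1 Model and Notations

Fix $\tau\in(0,1)$ and put
$$w(u)=|\tau-I(u<0)|,\qquad \psi(u)=w(u)u,\qquad \rho_\tau(u)=\tfrac12w(u)u^2 .$$
Let $\underline w=\min(\tau,1-\tau)$ and $\overline w=\max(\tau,1-\tau)$. The observations follow
$$y_i=x_i^\top\beta_0+\epsilon_i,\qquad i=1,2,\ldots,$$
with deterministic $x_i\in\mathbb R^p$. The errors are i.i.d. with distribution function $F$ and $\tau$-expectile zero, that is, $E\psi(\epsilon)=0$.

Batch $b$ has deterministic size $n_b\ge1$ and index set $I_b=\{N_{b-1}+1,\ldots,N_b\}$, where $N_b=n_1+\cdots+n_b$. Write $G_N=\sum_{i\le N}x_ix_i^\top$. The oracle estimator $\hat\beta_b^\star$ minimizes $\sum_{i\le N_b}\rho_\tau(y_i-x_i^\top\beta)$. Norms are Euclidean for vectors and spectral for matrices.

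### 2.2 The two ReER updates

Define
$$W_b(\beta)=\sum_{i\in I_b}w(y_i-x_i^\top\beta)x_ix_i^\top,\qquad U_b(\beta)=\sum_{i\in I_b}w(y_i-x_i^\top\beta)x_iy_i .$$
ReER starts from $\tilde\beta_1=\hat\beta_1^\star$ and $H_1=W_1(\tilde\beta_1)$. The *exact update* is
$$\tilde\beta_b=\arg\min_\beta\Big\{\tfrac12(\beta-\tilde\beta_{b-1})^\top H_{b-1}(\beta-\tilde\beta_{b-1})+\sum_{i\in I_b}\rho_\tau(y_i-x_i^\top\beta)\Big\}.\tag{E}$$
The *one-step update*, used in Algorithm 1 of Cao, Wang and Hu (2026), is
$$\tilde\beta_b=\{H_{b-1}+W_b(\tilde\beta_{b-1})\}^{-1}\{H_{b-1}\tilde\beta_{b-1}+U_b(\tilde\beta_{b-1})\}.\tag{O}$$
In both cases the stored matrix becomes $H_b=H_{b-1}+W_b(\tilde\beta_b)$.

### 2.3 Some remarks on the gain

For a continuous $F$ and a prediction error $d$, let
$$m(d)=-E\psi(\epsilon-d),\qquad m'(d)=Ew(\epsilon-d)=\tau+(1-2\tau)F(d).$$
Thus $m(0)=0$. On average, an observation contributes $m(d)$ to the gradient and $m'(d)$ to the stored curvature. Define the *gain* and its infimum by
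$$g(d)=\frac{m(d)}{d\,m'(d)}\quad(d\ne0),\qquad g_*=\inf_{d\ne0}g(d).$$
Since $\underline w\le m'\le\overline w$, and $g(d)\to1$ as $d\to0$ or $|d|\to\infty$, we have
$$\underline w/\overline w\le g_*\le1.\tag{1}$$

The threshold can be anticipated as follows. Let $\Delta$ be the estimation error and $V=\Delta^\top H\Delta$. To first order, an observation changes $V$ by $\{1-2g(d)\}m'(d)d^2$ on average. When $g_*<1/2$, this allows $V$ to grow like $(\det H)^{1-2g_*}$, which has order $N^{p(1-2g_*)}$. Consistency means $V=o(N)$, so the critical case should be $p(1-2g_*)=1$. The main work is to show that a design fixed in advance can sustain the required growth in the presence of noise.

## 3. Large Sample Properties

We use the following conditions.

**(C1)** The errors are i.i.d. with $E\psi(\epsilon)=0$ and $E\epsilon^2<\infty$. Their density is continuous, bounded and everywhere positive.

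**(C2)** The covariates are bounded, $G_{n_1}$ is nonsingular, and $\liminf_N\lambda_{\min}(G_N/N)>0$.

**(C3)** $n_b/N_b\to0$ as $b\to\infty$.

Under (C1) and (C2), the oracle is strongly consistent and asymptotically normal at every level. Condition (C3) covers all bounded batch sizes. All limits are taken as $b\to\infty$, with $p$, $\tau$ and $n_1$ fixed.

**Theorem 1 (Consistency and oracle equivalence).** *Assume (C1) and (C2). Consider update (E) with arbitrary batch sizes, or update (O) under (C3). Suppose that either*

*(i) $g_*\ge(p-1)/(2p)$, or*

*(ii) the empirical distribution of $x_1,\ldots,x_N$ converges weakly.*

*Then, almost surely, $\tilde\beta_b\to\beta_0$ and*
$$\|\tilde\beta_b-\hat\beta_b^\star\|=O(N_b^{-1+\eta})\quad\text{for every }\eta>0.$$
*Moreover, with $\sigma^2=E\psi(\epsilon)^2$,*
$$\sigma^{-1}m'(0)\,G_{N_b}^{1/2}(\tilde\beta_b-\beta_0)\xrightarrow{d}N(0,I_p).$$

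**Theorem 2 (Inconsistency below the threshold).** *Assume (C1) and $g_*<(p-1)/(2p)$.*

*(a) There is a bounded sequence $(x_i)$ in $\mathbb R^p$, depending only on $p$, $\tau$ and $F$, with the following property. Take any batch sizes satisfying (C3) with $n_1\ge p$, and replace the covariates of the first batch by arbitrary vectors spanning $\mathbb R^p$. Then (C2) holds, and under either update*
$$\Pr\Big(\liminf_{b\to\infty}\|\tilde\beta_b-\beta_0\|>0\Big)>0.\tag{2}$$

*(b) The same statement holds in $\mathbb R^{p+1}$, with $n_1\ge p+1$, for a sequence whose first coordinate is always $1$.*

*(c) For every $n_1\ge p$ and $\eta>0$, there are a design in $\mathbb R^p$ satisfying (C2) and batch sizes with $n_b=1$ for $b\ge3$ such that, under (O), the probability in (2) exceeds $1-\eta$.*

Taking the worst error law gives the range in the abstract.

**Corollary 1 (The exact range of levels).** *Fix $p$, batch sizes satisfying (C3) with $n_1\ge p$, and either update. ReER is consistent for all errors satisfying (C1) and all designs satisfying (C2) if and only if*
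$$\frac{p-1}{3p-1}\le\tau\le\frac{2p}{3p-1}.\tag{3}$$
*Condition (3) is also necessary and sufficient for (E) to be consistent for all such errors and designs and all batch sizes.*

For the one-step update, (C3) cannot be dropped.

**Theorem 3 (Large batches and the one-step update).** *Assume (C1), $\tau\ne1/2$ and $p\ge2$. There is an integer $M\ge2$ with the following property. For every sufficiently large multiple $n_1$ of $p$, and $N_b=n_1M^{b-1}$, some design satisfying (C2) makes (2) hold for update (O). If $p\ge3$, the design can be chosen to contain an intercept.*

**Remark 1.** Theorem 1(ii) covers bounded i.i.d. covariates that are independent of the errors, by conditioning on them, provided the first batch has full rank. For this homoscedastic model, the first batch therefore need not grow. It also shows that drift is essential in Theorem 2.

**Remark 2.** Theorems 2 and 3 do not contradict the theorems of Cao, Wang and Hu, which assume a common covariate distribution and $n_1\to\infty$. The failure probability in Theorem 2(a), Theorem 2(b) and Theorem 3 may be very small. Theorem 2(c) makes it close to one by letting the scale of the covariates jump after the first batch.

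## 4. Examples

### 4.1 Levels that are safe for every error law

| $p$ | 1 | 2 | 3 | 4 | 8 | every $p$ |
|---|---|---|---|---|---|---|
| Range (3) | $(0,1)$ | $[\frac15,\frac45]$ | $[\frac14,\frac34]$ | $[\frac3{11},\frac8{11}]$ | $[\frac7{23},\frac{16}{23}]$ | $[\frac13,\frac23]$ |

The simulations of Cao, Wang and Hu use $p=3$ and $\tau\in\{0.25,0.5,0.75\}$. Their outer levels are exactly the endpoints of (3).

### 4.2 A fixed error shape

The laws used to prove necessity in Corollary 1 are strongly skewed, but skewness is not needed at extreme levels. Let $\epsilon=Z-e_\tau$, where $Z$ has a fixed law with the moment and density properties in (C1), and $e_\tau$ is its $\tau$-expectile. Put $\mu=E\epsilon$. Then $m(\mu)=(1-2\tau)E|Z-EZ|/2$, so for $\tau\neq1/2$
$$g_*\le g(\mu)=\frac{|2\tau-1|\,E|Z-EZ|}{2\,|e_\tau-EZ|\,m'(\mu)}.$$
Here $m'(\mu)\ge\min\{\Pr(Z<EZ),\Pr(Z>EZ)\}$, and $|e_\tau|\to\infty$ as $\tau\to0$ or $1$. Hence $g_*\to0$, and Theorem 2 applies for every $p\ge2$ at sufficiently extreme levels.

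For standard normal $Z$, the bound is $|2\tau-1|\sqrt{2/\pi}/|e_\tau|$.

- At $\tau=0.99$, $e_\tau\approx1.717$ gives $g_*<0.456$, so Theorem 2 applies for $p\ge12$.
- At $\tau=0.999$, $e_\tau\approx2.436$ gives $g_*<0.328$, so it applies for $p\ge3$.

In the other direction, monotonicity of $m'$ gives $g_*\ge m'(0)/\overline w$. For normal errors at $\tau=0.25$ or $0.75$, this exceeds $0.55$. Theorem 1(i) then applies in every dimension.

## 5. Conclusion and Discussion

Under (C1)–(C3), one inequality determines whether ReER tolerates all covariate drift. If $g_*\ge(p-1)/(2p)$, it is asymptotically equivalent to the oracle on every design. Otherwise it can be inconsistent although the model is correct. When batches are large relative to the past, solving the update exactly preserves the guarantee and taking one reweighting step does not.

Several questions remain open. For designs required to contain an intercept, with $p\ge3$ coefficients in total, we prove that $g_*\ge(p-1)/(2p)$ is sufficient and that $g_*\ge(p-2)/(2p-2)$ is necessary. The exact condition for this subclass is not determined, although the range of levels valid in all dimensions is again $[1/3,2/3]$. We also do not know the threshold when $G_N/N$ is required to converge but the empirical covariate distribution is not. Finally, the failures concern the ReER recursions and are not storage lower bounds. Computing the weights from a conservative preliminary recursion, as in Zhang and Guo (2022), is a natural safeguard.

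## References

Benaïm, M. (1999). Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, 1–68.

Cao, W. and Wang, S. (2026). Renewable online expectile regression for heterogeneous streaming data with abnormal batches. arXiv:2609.33349.

Cao, W., Wang, S. and Hu, X. (2026). Renewable estimation in linear expectile regression models with streaming data sets. arXiv:2602.22687.

Chung, K. L. (1954). On a stochastic approximation method. *Annals of Mathematical Statistics*, 25, 463–483.

Kushner, H. J. and Yin, G. G. (2003). *Stochastic Approximation and Recursive Algorithms and Applications*, 2nd ed. Springer.

Lai, T. L. and Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics*, 10, 154–166.

Lee, Y., Zummo, J. and Wu, W. B. (2026). Limit theory for online expectile estimation under short and long range dependence. arXiv:2610.16030.

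Ljung, L. (1977a). Analysis of recursive stochastic algorithms. *IEEE Transactions on Automatic Control*, 22, 551–575.

Ljung, L. (1977b). On positive real transfer functions and the convergence of some recursive schemes. *IEEE Transactions on Automatic Control*, 22, 539–551.

Luo, L. and Song, P. X.-K. (2020). Renewable estimation and incremental inference in generalized linear models with streaming data sets. *Journal of the Royal Statistical Society, Series B*, 82, 69–97.

Newey, W. K. and Powell, J. L. (1987). Asymmetric least squares estimation and testing. *Econometrica*, 55, 819–847.

Safonov, M. G. and Athans, M. (1978). Robustness and computational aspects of nonlinear stochastic estimators and regulators. *IEEE Transactions on Automatic Control*, 23, 717–725.

Schifano, E. D., Wu, J., Wang, C., Yan, J. and Chen, M.-H. (2016). Online updating of statistical inference in the big data setting. *Technometrics*, 58, 393–403.

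Zhang, L. and Guo, L. (2022). Adaptive identification with guaranteed performance under saturated-observation and non-persistent excitation. arXiv:2207.02422.

## Appendix A. Technical Proofs

### A.1 Lemmas and their proofs

Lemma 2 follows the differential equation method (Ljung, 1977a; Kushner and Yin, 2003). Lemma 3 follows the principle that an attainable attractor captures a stochastic approximation with positive probability (Benaïm, 1999). We prove the versions needed here.

Throughout, $C$ denotes a constant that may change from line to line. Put $\Delta_b=\tilde\beta_b-\beta_0$, $S_b=H_b\Delta_b$ and $s_b=\|\Delta_b-\Delta_{b-1}\|$, with $N_0=0$, $H_0=0$ and $S_0=0$. For $i\in I_b$, let
$$w_i^+=w(\epsilon_i-x_i^\top\Delta_b),\qquad w_i^-=w(\epsilon_i-x_i^\top\Delta_{b-1}).$$
Set $w_i^\circ=w_i^+$ under (E) and in the first batch, and $w_i^\circ=w_i^-$ otherwise. For $b\ge2$, both updates satisfy
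$$\Big(H_{b-1}+\sum_{i\in I_b}w_i^\circ x_ix_i^\top\Big)(\Delta_b-\Delta_{b-1})=\sum_{i\in I_b}w_i^\circ x_i(\epsilon_i-x_i^\top\Delta_{b-1}).\tag{A1}$$
For all $b\ge1$,
$$S_b=S_{b-1}+\sum_{i\in I_b}w_i^+x_i\epsilon_i+E_b,\qquad E_b=\sum_{i\in I_b}(w_i^\circ-w_i^+)x_i(\epsilon_i-x_i^\top\Delta_b).\tag{A2}$$
Under (E), $E_b=0$. Under (O), a summand of $E_b$ vanishes unless $\epsilon_i$ lies between $x_i^\top\Delta_{b-1}$ and $x_i^\top\Delta_b$. Hence $\|E_b\|\le Cn_bs_b$.

By (C2), the eigenvalues of $H_b$ and of the matrix in (A1) lie in $[N_b/C,CN_b]$. Consequently,
$$s_b\le\frac{C}{N_b}\sum_{i\in I_b}(|\epsilon_i|+\|\Delta_{b-1}\|).\tag{A3}$$

**Lemma 1.** *Assume (C2), and also (C3) for update (O). For every real error sequence and every $v\in\mathbb R^p$,*
$$\limsup_b\|\Delta_b-v\|\le C\limsup_N\frac1N\sum_{i\le N}|\epsilon_i-x_i^\top v|.$$

*Proof.* Both updates are regression equivariant, so take $v=0$. We may assume the right side is finite. Summing (A2) and using (A3) gives
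$$\|\Delta_b\|\le\frac C{N_b}\sum_{i\le N_b}|\epsilon_i|+\frac C{N_b}\sum_{l=2}^b\frac{n_l^2}{N_l}\|\Delta_{l-1}\|,$$
where the last term is absent under (E). Under (C3), that term is $o(1)\max_{l<b}\|\Delta_l\|$. Thus the sequence is bounded, and the last term tends to zero. ∎

Let $\Omega_0$ be the event on which, for all rational $v$ and $\eta>0$, the centered averages of
$$|\epsilon_i|,\qquad w(\epsilon_i-x_i^\top v)x_ix_i^\top,\qquad w(\epsilon_i-x_i^\top v)x_i\epsilon_i,\qquad I(|\epsilon_i-x_i^\top v|\le\eta)$$
tend to zero. Kolmogorov's strong law gives $\Pr(\Omega_0)=1$.

**Lemma 2.** *Assume (C1) and (C2), and also (C3) for update (O). Fix errors in $\Omega_0$ and numbers $\nu_k\to\infty$. For each $k$, run the recursion from the end of batch $a_k$ to the end of batch $c_k$, where $N_{a_k}/\nu_k\to\underline t$ and $N_{c_k}/\nu_k\to\bar t\in(\underline t,\infty)$. Suppose that one of the following holds:*

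- *$a_k=0$, so the run is the ReER sequence itself;*
- *$\underline t>0$, and the initial states $(H_{a_k}/\nu_k,\Delta_{a_k})$ lie in a compact set of pairs with positive definite first component.*

*Then there is a subsequence along which the following statements hold.*

1. *The sets $\{N_b/\nu_k:a_k\le b\le c_k\}$ converge to a closed set $\mathcal T\subset[\underline t,\bar t]$.*
2. *The measures $\nu_k^{-1}\sum_i\delta_{(i/\nu_k,x_i)}$ converge weakly on $[\underline t,\bar t]\times\mathbb R^p$ to $dt\,P_t(dx)$, where the $P_t$ are probability measures.*
3. *There are Lipschitz functions $H(t)$ and $S(t)$ such that $(H_b/\nu_k,\Delta_b)\to(H(t),\Delta(t))$ whenever $N_b/\nu_k\to t>0$. Here $\Delta=H^{-1}S$.*
4. *With $t^+=\min\{s\in\mathcal T:s\ge t\}$ and $d=x^\top\Delta(t^+)$, for almost every $t$,*
$$\dot H=\int m'(d)xx^\top P_t(dx),\qquad\dot S=\int\{d\,m'(d)-m(d)\}x\,P_t(dx).\tag{A4}$$

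*Under (C3), $\mathcal T=[\underline t,\bar t]$, and (A4) becomes*
$$\dot H=\int m'(x^\top\Delta)xx^\top P_t(dx),\qquad H\dot\Delta=-\int m(x^\top\Delta)x\,P_t(dx).\tag{A5}$$

*Proof.* The $\Delta_b$ are uniformly bounded. This follows from Lemma 1 in the first case, and from (A3) and Gronwall's inequality in the second. Under (C3), (A3) then gives $s_b\to0$ uniformly. Thus the terms $E_b$ contribute $o(\nu_k)$ in total.

Starting from $H_{a_k}$ and $S_{a_k}$, form the partial sums of $w_i^+x_ix_i^\top$ and $w_i^+x_i\epsilon_i$ up to index $\nu_kt$, and divide by $\nu_k$. Their increments over $[t,t']$ are at most $C(t'-t)+o(1)$, uniformly. A subsequence therefore converges uniformly to Lipschitz limits $H$ and $S$. By (C2) or the assumption on the initial states, $H(t)\succeq tI/C$. Compactness gives statements 1 and 2, and statement 3 follows.

Call a component of $[\underline t,\bar t]\setminus\mathcal T$ a *gap*. Suppose $t\in(\underline t,\bar t)$ is not the left endpoint of a gap. If $i/\nu_k\to t$, the rescaled end of the batch containing $i$ tends to $t^+$. The point at which $w_i^+$ is evaluated therefore tends to $\Delta(t^+)$.

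The exceptional times are countable. Given $\eta>0$, remove an open set of length at most $\eta$ containing them. Cover the remainder by finitely many intervals, on each of which the evaluation points are eventually within $\eta$ of one rational vector $v$.

On such an interval, replacing the evaluation point by $v$ changes $w_i^+$ only if $|\epsilon_i-x_i^\top v|\le C\eta$. These indices have limiting frequency $O(\eta)$, and their errors are bounded. With $v$ fixed, the definition of $\Omega_0$ allows each summand to be replaced by its mean. The means are given by
$$Ew(\epsilon-d)=m'(d),\qquad E\{w(\epsilon-d)\epsilon\}=d\,m'(d)-m(d).$$
Using statement 2 and letting $\eta\to0$ proves (A4). When $t^+=t$, the identity $H\dot\Delta=\dot S-\dot H\Delta$ gives (A5). ∎

The vector field in (A5) is locally Lipschitz in the state and has linear growth, and $H$ is nondecreasing. Its solutions are therefore unique and exist for all later times.

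**Lemma 3.** *Assume (C1)–(C3). Fix $T>0$ and $\Lambda>1$. Suppose that, for $\nu_k=\Lambda^k$, the measures in Lemma 2 converge on bounded time intervals to $dt\,P_t(dx)$. Let $\mathcal R$ be a compact semialgebraic set of pairs $(H,\Delta)$ with $H\succ0$ and $\Delta\ne0$. Suppose that:*

*(i) the map $(H(T),\Delta(T))\mapsto(H(\Lambda T)/\Lambda,\Delta(\Lambda T))$ defined by (A5) sends $\mathcal R$ into its interior;*

*(ii) the interior contains a pair $(H_*,v)$ with $H_*=\omega\int_0^T\!\int xx^\top P_t(dx)\,dt$ for some $\omega\in(\underline w,\overline w)$.*

*Then (2) holds for either update.*

*Proof.* Let $b_k$ be the first batch with $N_b\ge T\Lambda^k$, and call $(H_{b_k}/\Lambda^k,\Delta_{b_k})$ the $k$th state. Let $B_k$ be the event that every run with $k$th state in $\mathcal R$ has its next state in $\mathcal R$. This event depends only on the errors in the intervening batches. It is semialgebraic in those errors, hence measurable.

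On $\Omega_0$, $B_k$ holds for all large $k$. Otherwise, Lemma 2 applied to offending initial states would contradict (i). Therefore
$$\Pr\Big(\bigcap_{l\ge k}B_l\Big)\longrightarrow1.\tag{A6}$$

We next show that, for all large $k$, the actual $k$th state is in $\mathcal R$ with positive probability. Choose $\eta>0$ so that $\mathcal R$ contains every pair with $H$ near $H_*$ and $\|\Delta-v\|\le2\eta$.

Consider the auxiliary law under which the $\epsilon_i-x_i^\top v$ are independent and uniform on a small interval around zero. By Lemma 1, $\|\Delta_b-v\|<\eta$ eventually under this law. Its finite-dimensional distributions are absolutely continuous with respect to the true ones. Hence $\Pr(\|\Delta_{b_0}-v\|<\eta)>0$ for every large $b_0$.

Choose a fixed sequence $\omega_i\in\{\underline w,\overline w\}$ such that $\sum_{i\le N}(\omega_i-\omega)x_ix_i^\top=o(N)$. Almost every realization of i.i.d. weights with mean $\omega$ will do.

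For $b_0<b\le b_k$ and $i\in I_b$, require the residual $\epsilon_i-x_i^\top\Delta_{b-1}$ to have modulus in $[2^{-b},2^{1-b}]$, with the sign that gives $w_i^-=\omega_i$. These requirements have positive conditional probability. By (A1), the step of (O) has length at most $C2^{-b}n_b/N_b$. For large $b_0$, no residual changes sign, so the same step solves (E) and $w_i^+=\omega_i$.

For large $b_0$, the total movement of $\Delta_b$ is less than $\eta$. Also $H_{b_k}/\Lambda^k\to H_*$, uniformly over these outcomes. This proves the claim.

By independence and (A6), all states from some $k$ onward lie in $\mathcal R$ with positive probability. Suppose that, on this event and $\Omega_0$, a subsequence of $\Delta_b$ tends to zero. Lemma 2 gives a solution of (A5) that starts in $\mathcal R$ and reaches $\Delta=0$ by time $\Lambda T$. Since $m(0)=0$, it remains there, contradicting (i). ∎

### A.2 Proof of Theorem 1

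**Step 1: Consistency under (i).** Work on $\Omega_0$ and define
$$V=\Delta^\top H\Delta,\qquad\Phi=\frac{V}{(\det H)^{1/p}}.$$
The function $\Phi$ is unchanged when $H$ is multiplied by a positive scalar. Its value $\Phi_b$ at batch $b$ is comparable to $\|\Delta_b\|^2$. By Lemma 1, $\ell=\limsup_b\Phi_b$ is finite. Suppose $\ell>0$.

Choose $c_k$ with $\Phi_{c_k}\to\ell$, and apply Lemma 2 with $a_k=0$ and $\nu_k=N_{c_k}$. The limit satisfies
$$\Phi(t)\le\ell=\Phi(1)\qquad\text{for }t\in\mathcal T\setminus\{0\}.\tag{A7}$$

For almost every $t\in\mathcal T$, (A4) gives
$$\dot V=\int\{m'(d)d^2-2m(d)d\}P_t(dx),\qquad\frac{d}{dt}\log\det H=\int m'(d)\,x^\top H^{-1}x\,P_t(dx).$$
Since $m(d)d\ge g_*m'(d)d^2$,
$$(\det H)^{1/p}\dot\Phi\le-\int m'(d)\Big\{\frac{Vx^\top H^{-1}x-d^2}{p}+\Big(2g_*-1+\frac1p\Big)d^2\Big\}P_t(dx)\le0.\tag{A8}$$
The last inequality uses Cauchy–Schwarz and (i). If $V>0$ and $\dot\Phi=0$, then $P_t$ is concentrated on the line spanned by $S(t)$. If in addition $p=1$, it is concentrated at zero, because $g_*>0$.

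Now consider a gap $(a,c)$, on which $d=x^\top\Delta(c)$. Integrating (A4) gives
$$H(a)\Delta(c)-S(a)=-\int_a^c\!\!\int m(d)x\,P_t(dx)\,dt.\tag{A9}$$
If $a=0$, the left side vanishes. Taking the inner product with $\Delta(c)$ then gives $\Delta(c)=0$.

Suppose $a>0$ and $\Delta(c)\ne0$. Put
$$A=\Delta(c)^\top H(a)\Delta(c),\qquad z=A^{-1}\Delta(c)^\top\{H(c)-H(a)\}\Delta(c).$$
By (A9), $\Delta(c)^\top H(a)\Delta(a)\ge A(1+g_*z)$. Cauchy–Schwarz gives $V(a)\ge A(1+g_*z)^2$, while $V(c)=A(1+z)$.

For $z>0$, we have $(1+g_*z)^2>(1+z)^{1-1/p}$. This is immediate for $p=1$, and follows from (i) and Bernoulli's inequality for $p\ge2$. Hence
$$\frac{V(c)}{V(a)}\le(1+z)^{1/p}\le\Big\{\frac{\det H(c)}{\det H(a)}\Big\}^{1/p}.$$
Thus $\Phi(c)\le\Phi(a)$. Equality at a positive value forces $z=0$, and then $H(c)=H(a)$. In that case $P_t$ is concentrated at zero almost everywhere in the gap.

The function $\Phi$ is locally Lipschitz on $(0,1]$. Adding its changes over $\mathcal T$ and over the gaps shows that it is nonincreasing on $\mathcal T\setminus\{0\}$. By (A7), it equals $\ell$ there. So no gap starts at zero, and the equality cases hold throughout.

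It follows that $S(t)\ne0$ on $(0,1]$, and that $P_t$ is concentrated on the span of $S(t)$ for almost every $t$. By (A4), $\dot S$ lies in that span too, so the span is constant. Then $H(1)$ has rank at most one, and is zero if $p=1$. This contradicts $H(1)\succ0$.

**Step 2: Consistency under (ii).** Now $P_t$ equals a fixed law $P$. Replace $\Phi$ by the strongly convex function
$$Q(\Delta)=\int\!\!\int_0^{x^\top\Delta}m(u)\,du\,P(dx),$$
whose minimum is $Q(0)=0$. Almost everywhere on $\mathcal T$, $\dot Q=-\nabla Q^\top H^{-1}\nabla Q$. On a gap with $a>0$, (A9) and convexity give
$$Q(\Delta(a))-Q(\Delta(c))\ge(c-a)\,\nabla Q(\Delta(c))^\top H(a)^{-1}\nabla Q(\Delta(c)).$$
A gap with $a=0$ again gives $\Delta(c)=0$. Thus $Q$ decreases strictly along $\mathcal T$ while it is positive. The analogue of (A7) forces $\limsup_bQ(\Delta_b)=0$.

**Step 3: Oracle equivalence.** Fix $\gamma\in(0,1/2)$ and put
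$$Z_N=\sum_{i\le N}\psi(\epsilon_i)x_i,\qquad J_N=\sum_{i\le N}w(\epsilon_i)x_ix_i^\top.$$
Kolmogorov's strong law gives, almost surely and for every integer $K$,
$$Z_N=o(N^{1-\gamma}),\qquad\sum_{i\le N}I(|\epsilon_i|\le Ki^{-\gamma})=O(N^{1-\gamma}).\tag{A10}$$

For $i\in I_l$, let $\delta_i=\|\Delta_l\|$ under (E) or if $l=1$. Otherwise let $\delta_i=\max(\|\Delta_l\|,\|\Delta_{l-1}\|)$. From (A2),
$$\begin{aligned}\|S_b-Z_{N_b}\|&\le C\sum_{i\le N_b}\delta_iI(|\epsilon_i|\le C\delta_i),\\ \|H_b-J_{N_b}\|&\le C\sum_{i\le N_b}I(|\epsilon_i|\le C\delta_i).\end{aligned}\tag{A11}$$

Let $K_b=\max_{l\le b}N_l^\gamma\|\Delta_l\|$. Then $\delta_i\le CK_bi^{-\gamma}$ for $i\le N_b$, where (C3) is used for (O). Since $\delta_i\to0$, the indicators in (A11) have limiting frequency zero on $\Omega_0$. Summation by parts gives
$$N_b^\gamma\|\Delta_b\|\le o(1)+o(1)K_b .$$
Therefore $K_b$ is bounded.

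By (A10) and another summation by parts, the two bounds in (A11) are $O(N_b^{1-2\gamma})$ and $O(N_b^{1-\gamma})$. Hence
$$\Delta_b=J_{N_b}^{-1}Z_{N_b}+O(N_b^{-2\gamma}).$$

Strong convexity gives $\|\hat\beta_b^\star-\beta_0\|\le C\|Z_{N_b}\|/N_b=o(N_b^{-\gamma})$. The oracle's normal equations satisfy (A11) with every $\delta_i$ equal to this norm. The oracle therefore has the same expansion. Letting $\gamma$ approach $1/2$ proves the rate.

Finally, $J_N=m'(0)G_N+o(N)$. The Lindeberg theorem applied to $Z_N$ gives the normal limit. ∎

### A.3 Proof of Theorem 2

The hypothesis implies $p\ge2$ and $\tau\ne1/2$. In particular, $\underline w<m'(d)<\overline w$ for every $d$.

The design visits the coordinates cyclically. Each visit has a short *transfer*, which passes error from the most recently visited coordinate to the least recently visited one. A long *ramp* in the latter coordinate then rebuilds $V$.

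**Step 1: A stable nonzero prediction error.** The function $g$ is continuously differentiable away from zero and tends to $1$ at infinity. By the mean value theorem, there is $d_*\ne0$ with
$$g_0:=g(d_*)<\frac{p-1}{2p},\qquad d_*g'(d_*)>0.$$
Define
$$q=\frac1{1-2g_0},\qquad\alpha=qg_0=\frac{q-1}2,\qquad u_*=\frac{m'(d_*)}q.$$
Then $m(d_*)=\alpha u_*d_*$. Thus $(u_*,d_*)$ is an equilibrium of the planar system
$$u'=m'(d)-qu,\qquad d'=\alpha d-m(d)/u.\tag{A12}$$
The Jacobian there has trace $\alpha-2q<0$ and determinant
$$q^2\Big\{1-g_0-g_0\frac{d_*m''(d_*)}{m'(d_*)}\Big\}=q^2d_*g'(d_*)>0.$$
The equilibrium is therefore exponentially stable. Fix a compact neighborhood $\mathcal U$ on which convergence to it is uniform.

**Step 2: The design.** Number the coordinates $0,\ldots,r$, where $r=p-1$. Let $\Pi e_j=e_{j+1}$, with indices modulo $p$. For a large $L$, put
$$\kappa=\frac r2-pg_0\in\Big(0,\frac r2\Big),\qquad\theta=\frac{L^{-\kappa}}\alpha,\qquad s_0=L^{-p/q},\qquad T=\frac{\theta+L(1-s_0)}{L-1}.$$
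On $[T,LT)$ define
$$x(t)=\begin{cases}e_0-L^{-r/2}e_r,&T\le t<T+\theta\quad\text{(transfer)},\\[2pt] s^\alpha e_r,\quad s=s_0+(t-T-\theta)/L,&T+\theta\le t<LT\quad\text{(ramp)}.\end{cases}$$
During the ramp, $s$ runs from $s_0$ to $1$. Extend $x$ to $(0,\infty)$ by $x(Lt)=\Pi^{-1}x(t)$, and set $x_i=x(i)$.

With $\Lambda=L^p$, we have $x(\Lambda t)=x(t)$ and $\|x(t)\|\le\sqrt2$. Every coordinate has one ramp in each period, so $\liminf\lambda_{\min}(G_N/N)>0$. For $\nu_k=\Lambda^k$, the limiting law is $P_t=\delta_{x(t)}$. Changing the first batch affects neither fact.

For solutions of (A5), define
$$\Psi(H(T),\Delta(T))=\big(\Pi H(LT)\Pi^\top/L,\ \Pi\Delta(LT)\big).$$
The scaling relation for $x$ shows that $\Psi^p$ is the map in Lemma 3(i).

**Step 3: A trapping region.** Write $\Delta^{(j)}$ for the coordinates of $\Delta$, and put
$$D=\operatorname{diag}(L^{-j/2})_{j=0}^r,\qquad K=u_*^{-1}D^{-1}HD^{-1},\qquad z=D\Delta.$$
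Let $\mathcal R$ be the box
$$\begin{gathered}|K_{jj}-1|\le(j+1)\delta,\qquad|\Delta^{(j)}-d_*|\le(j+1)\delta,\\ |K_{jk}|\le\{1+\min(j,k)\}L^{-p/2}\quad(j\ne k).\end{gathered}$$
Fix $\delta>0$, independently of $L$, so that $p\delta<\min(1,|d_*|)/2$ and all the points
$$(u^0,d^0)=\Big(u_*K_{rr},\ \frac{m(\Delta^{(0)})}{\alpha u_*K_{rr}}\Big),\qquad(H,\Delta)\in\mathcal R,$$
lie in a fixed compact subset of the interior of $\mathcal U$. This is possible because the center of the box gives $(u_*,d_*)$.

Start (A5) in $\mathcal R$ at time $T$, and evaluate $(u^0,d^0)$ at that initial state. All estimates below are uniform over $\mathcal R$ as $L\to\infty$.

*Transfer.* With $\bar x=e_0-e_r$ and $d=z_0-z_r$, the equations are
$$\dot K=m'(d)\bar x\bar x^\top/u_*,\qquad\dot z=-m(d)K^{-1}\bar x/u_*.$$
Only the $\{0,r\}$ block of $K$ changes. Both this block and $z$ change by $O(\theta)=o(1)$. Hence $K^{-1}=\operatorname{diag}(1/K_{jj}(T))+o(1)$.

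For $0<j<r$, the off-diagonal entries in row $j$ of $K$ remain $O(L^{-p/2})$. Row $j$ of $KK^{-1}=I$ then gives
$$(K^{-1})_{jk}=O(L^{-p/2})\qquad(0<j<r,\ k\ne j).\tag{A13}$$
Since $\Delta^{(j)}=L^{j/2}z_j$, every $\Delta^{(j)}$ with $j<r$ changes by $o(1)$.

Moreover, $z_r(T)=O(L^{-r/2})=o(\theta)$, and $d=\Delta^{(0)}(T)+o(1)$ throughout the transfer. Integrating the equation for $z_r$ gives
$$z_r(T+\theta)=\alpha\theta\{d^0+o(1)\}=L^{-\kappa}\{d^0+o(1)\}.\tag{A14}$$

*Ramp.* Among the entries of $H$, only $H_{rr}$ changes. The Schur complement $h=1/(H^{-1})_{rr}$ differs from $H_{rr}$ by a constant of size $O(L^{-r})$. With $d=s^\alpha\Delta^{(r)}$,
$$\dot h=m'(d)s^{2\alpha},\qquad\dot\Delta^{(r)}=-m(d)s^\alpha/h.$$
Set $u=h/(Ls^q)$. Since $dt=L\,ds$ and $q=2\alpha+1$, the pair $(u,d)$ solves (A12) in the time variable $\log s$.

We have $Ls_0^q=L^{-r}$ and $s_0^\alpha L^{r/2}=L^\kappa$. By (A14), the pair starts at $(u^0,d^0)+o(1)\in\mathcal U$. It runs for time $(p/q)\log L\to\infty$. It therefore stays bounded and ends at $(u_*,d_*)+o(1)$. In particular,
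$$H_{rr}(LT)=L\{u_*+o(1)\},\qquad\Delta^{(r)}(LT)=d_*+o(1).\tag{A15}$$

During the ramp, $|z_r|\le CL^{-r/2}s_0^{-\alpha}=O(\theta)$. The vector $z$ moves along $K^{-1}e_r/(K^{-1})_{rr}$. This direction does not depend on $K_{rr}$, so it keeps its value from the end of the transfer. Thus $z_0$ changes by $o(1)$, and by (A13), $z_j$ changes by $O(\theta L^{-p/2})$ for $0<j<r$. Again every $\Delta^{(j)}$ with $j<r$ changes by $o(1)$.

*Relabeling.* Let $(K^\sharp,\Delta^\sharp)$ describe the image under $\Psi$. For $j,k<r$,
$$\begin{gathered}K^\sharp_{j+1,k+1}=K_{jk}(LT),\qquad K^\sharp_{0,k+1}=L^{-p/2}K_{rk}(LT)=o(L^{-p/2}),\\ \Delta^{\sharp(j+1)}=\Delta^{(j)}(T)+o(1).\end{gathered}$$
By (A15), $K^\sharp_{00}=1+o(1)$ and $\Delta^{\sharp(0)}=d_*+o(1)$.

Among the $K_{jk}$ with $j,k<r$, only $K_{00}$ has changed, and it has changed by $o(1)$. The tolerances defining $\mathcal R$ increase strictly when the indices increase by one. Hence $\Psi(\mathcal R)\subset\operatorname{int}\mathcal R$ for large $L$. This verifies Lemma 3(i).

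**Step 4: Proof of (a).** The matrix $H_*=m'(d_*)\int_0^Tx(t)x(t)^\top dt$ is the fixed point of the contraction
$$H\longmapsto L^{-1}\Pi\Big\{H+m'(d_*)\int_T^{LT}x(t)x(t)^\top dt\Big\}\Pi^\top.$$
In this map, the transfer adds $q\theta\bar x\bar x^\top$ to $K$, and the ramp adds $u_*L(1-L^{-p})$ to $H_{rr}$. By the relabeling calculation, the map sends the matrix part of $\mathcal R$ into its interior when $L$ is large. Its fixed point therefore lies in that interior.

So $(H_*,d_*\mathbf 1)$ satisfies Lemma 3(ii). Fixing such an $L$ and applying Lemma 3 proves (a).

**Step 5: Proof of (b).** Let $\pi=1/M$ for a large integer $M$. Use the covariate $(1,x(i))$ when $M$ divides $i$, and $(1,0)$ otherwise. Then
$$P_t=\pi\delta_{(1,x(t))}+(1-\pi)\delta_{(1,0)},$$
and the eigenvalue condition in (C2) holds. Write the error as $(a,\Delta)$ and the stored matrix as
$$\begin{pmatrix}h&\pi\zeta^\top\\\pi\zeta&\pi H\end{pmatrix}.$$
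With $x=x(t)$ and $d=a+x^\top\Delta$, equations (A5) become
$$\begin{gathered}\dot h=(1-\pi)m'(a)+\pi m'(d),\qquad\dot\zeta=m'(d)x,\qquad\dot H=m'(d)xx^\top,\\ h\dot a+\pi\zeta^\top\dot\Delta=-(1-\pi)m(a)-\pi m(d),\qquad\zeta\dot a+H\dot\Delta=-m(d)x.\end{gathered}$$
This system is well defined at $\pi=0$, and its solutions depend continuously on $\pi$ there. Consider the region
$$(H,\Delta)\in\mathcal R,\qquad|a|\le\eta,\qquad\underline wT\le h\le\overline wT,\qquad\|\zeta\|\le2T.$$

First take $\pi=0$. Then $h\dot a=-m(a)$, so $|a|$ decreases strictly unless it is zero. After one period and division by $\Lambda$, the constraints on $h$ and $\zeta$ hold strictly, because $\underline w<m'<\overline w<1$.

If $a=0$, the pair $(H,\Delta)$ follows the system of Step 3. By compactness, for small $\eta$ the whole region is mapped into its interior. The same is then true for all sufficiently small $\pi>0$, for which the stored matrix is positive definite on the region.

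The interior contains the point
$$h=m'(d_*)T,\quad\zeta=m'(d_*)\int_0^Tx(t)\,dt,\quad H=H_*,\quad a=0,\quad\Delta=d_*\mathbf 1.$$
This verifies Lemma 3(ii), and (b) follows.

**Step 6: Proof of (c).** The mean $\mu=E\epsilon$ is nonzero, because $E\psi(\epsilon)=0$ and $\tau\ne1/2$. Put $\xi=\mu/d_*$.

For the first batch, multiply any full-rank design by a small number $\varrho>0$. For each $j$, let the second batch contain a group of
$$\big\lceil u_*\Lambda^kL^{-j}/\{\xi^2m'(\mu)\}\big\rceil$$
copies of $\xi e_j$. Then supply the covariates $x(\lceil T\Lambda^k\rceil+i)$, $i\ge1$, one at a time.

Fix $k$ and let $\varrho\to0$. Then $H_1\to0$ and $S_1\to0$. Every coordinate of $\varrho\Delta_1$ is independent of $\varrho$ and is one of finitely many nonzero linear forms in the errors. It is therefore almost surely nonzero.

Thus the weights $w_i^-$ are eventually constant within each group of the second batch. If $\bar\epsilon_j$ is the mean error in group $j$, then almost surely
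$$\Delta_2^{(j)}\to\bar\epsilon_j/\xi,\qquad H_2\to\operatorname{diag}\Big(\xi^2\sum_{i\in\text{group }j}w(\epsilon_i-\bar\epsilon_j)\Big).$$
As $k\to\infty$, these limits, with $H_2$ divided by $\Lambda^k$, converge in probability to $(u_*D^2,d_*\mathbf 1)$. This is the center of $\mathcal R$.

Choose $k$ large and then $\varrho$ small. The rescaled state after the second batch lies in $\mathcal R$ with probability close to one. The recursion depends only on its state and the subsequent data. So (A6) and the last paragraph of the proof of Lemma 3 give (c). ∎

### A.4 Proof of Corollary 1

Condition (3) is equivalent to $\underline w/\overline w\ge(p-1)/(2p)$. Sufficiency follows from (1) and Theorem 1.

For necessity, reflect the errors if needed so that $\tau>1/2$. Consider the law with mass $1-\pi$ at $-1$ and mass $\pi$ at $(1-\tau)(1-\pi)/(\tau\pi)$. Its $\tau$-expectile is zero. Its function $m'$ equals $1-\tau+(2\tau-1)\pi$ on $(-1,0)$, and equals $\tau$ below $-1$. Hence
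$$g(-1-\eta)=\frac{1-\tau+(2\tau-1)\pi+\tau\eta}{\tau(1+\eta)}\longrightarrow\frac{1-\tau}{\tau}\qquad(\pi,\eta\downarrow0).$$
If (3) fails, fix $\pi$ and $\eta$ for which this value is below $(p-1)/(2p)$.

Convolve the law with a normal law of small variance, and recenter it at its $\tau$-expectile. The result satisfies (C1). As the variance tends to zero, the recentering tends to zero, and $m$ and $m'$ converge at the continuity point $-1-\eta$. The strict inequality therefore persists, and Theorem 2(a) applies. The event in (2) also rules out convergence in probability. ∎

### A.5 Proof of Theorem 3

Let $\varphi(d)=d-m(d)/m'(d)$ be the population Newton map. Since $m'$ is Lipschitz and bounded below, $|\varphi(d)|\le Cd^2$. By dominated convergence,
$$\varphi(d)=\frac{E\{w(\epsilon-d)\epsilon\}}{Ew(\epsilon-d)}\longrightarrow\mu=E\epsilon\ne0\qquad(|d|\to\infty).$$

Number the coordinates $1,\ldots,p$. For a small $\eta>0$, let $X$ have rows
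$$e_1+\eta e_2,\quad-e_1+\eta e_2,\quad e_3,\ \ldots,\ e_p.$$
Define
$$\mathcal B=\{\Delta:|\eta\Delta^{(1)}-\mu|\le|\mu|/2,\ |\Delta^{(2)}|\le1,\ |\Delta^{(j)}|\le\delta\text{ for }j\ge3\}.$$
Let $X'$ and $\mathcal B'$ be obtained by exchanging the first two coordinates. Consider the map $\Delta\mapsto X^{-1}\varphi(X\Delta)$, where $\varphi$ acts coordinatewise.

For $\Delta\in\mathcal B$, the first two entries $d_+,d_-$ of $X\Delta$ have modulus at least $|\mu|/(2\eta)-\eta$. As $\eta\to0$, the image $\Delta^\sharp$ therefore satisfies, uniformly on $\mathcal B$,
$$\Delta^{\sharp(1)}=\frac{\varphi(d_+)-\varphi(d_-)}2\to0,\qquad\eta\Delta^{\sharp(2)}=\frac{\varphi(d_+)+\varphi(d_-)}2\to\mu.$$
Also $|\Delta^{\sharp(j)}|\le C\delta^2$ for $j\ge3$. For small $\delta$ and $\eta$, the map sends $\mathcal B$ into the interior of $\mathcal B'$. By symmetry, the map built from $X'$ sends $\mathcal B'$ into the interior of $\mathcal B$.

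Let even batches cycle through the rows of $X$, and odd batches through the rows of $X'$. Each batch size is a multiple of $p$, so (C2) holds. For $b\ge2$,
$$\Delta_b=\Big\{\frac{H_{b-1}}{n_b}+\frac1{n_b}\sum_{i\in I_b}w_i^-x_ix_i^\top\Big\}^{-1}\Big\{\frac{H_{b-1}\Delta_{b-1}}{n_b}+\frac1{n_b}\sum_{i\in I_b}w_i^-x_i\epsilon_i\Big\},$$
and $\|H_{b-1}\|/n_b\le C/(M-1)$.

For even $b$, omit the terms containing $H_{b-1}$ and replace the two averages by their conditional means. The result is exactly $X^{-1}\varphi(X\Delta_{b-1})$. The same holds with $X'$ for odd $b$.

Fix $M$ large. By compactness and Chebyshev's inequality, the conditional probability of missing the next box, given that the current error is in its box, is at most $C/n_b$. For large $n_1$, these bounds sum to less than one.

It remains to enter $\mathcal B$ at the first batch. Adding $x_i^\top v$ to each error adds $v$ to $\Delta_1$ and, by (C1), preserves null sets. Countably many translates of the interior of $\mathcal B$ cover $\mathbb R^p$. Hence $\Pr(\Delta_1\in\mathcal B)>0$. With positive probability, the error then alternates between $\mathcal B$ and $\mathcal B'$ forever, which proves (2).

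For an intercept and $p\ge3$, add $e_p$ to every row of $X$ except the last. In $\mathcal B$, replace the constraints for $j\ge3$ by
$$|\Delta^{(p)}|\le\delta,\qquad|\Delta^{(p)}+\Delta^{(j)}|\le\delta\quad(3\le j<p).$$
Each of these linear forms is mapped to its image under $\varphi$. The limit of $\Delta^{\sharp(1)}$ is unchanged, and now
$$\eta\Delta^{\sharp(2)}=\mu-\varphi(\Delta^{(p)})+o(1)=\mu+O(\delta^2)+o(1).$$
The two inclusions still hold for small $\delta$ and $\eta$, and the rest of the proof is the same. ∎
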